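# A short proof of the properties of the insertion sorting rank model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Insertion Sorting Rank (ISR) model of Biernacki and Jacques is the distribution of the output of an insertion sort with unreliable comparisons and uniformly random input. Their main theoretical result consists of its uniformity at $p=1/2$, the uniqueness of its mode and anti-mode, its symmetry and its identifiability. This note derives all of these properties from one recursion, obtained by conditioning on the object presented last. A single induction bounds the probability of every rank between two values of an explicit polynomial, and each property then takes at most three lines. The probabilities of the mode and the anti-mode are obtained in closed form.

**Résumé**

Le modèle ISR de Biernacki et Jacques décrit la sortie d'un tri par insertion dont les comparaisons peuvent être erronées. Cette note déduit ses principales propriétés d'une seule relation de récurrence, obtenue en conditionnant par le dernier objet présenté. On obtient aussi une expression explicite des probabilités du mode et de l'anti-mode.

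*Key words and phrases.* Identifiability, insertion sort, noisy comparisons, rank data, recursion, unimodality.

## 1 Introduction

A distribution on rankings can be built by choosing a sorting algorithm and letting its comparisons fail at random. Biernacki and Jacques [2, 3] did this with insertion sort. Their ISR model has two parameters, a reference rank $\mu$ and the probability $p$ of a correct comparison. The main theoretical result of [2] (Propositions 1, 2, 4, 5 and Corollary 3 there) justifies reading these parameters as a location and a precision.

The proof in [2] computes the probability of a rank for each presentation order of the objects, and then compares sums over all such orders. The proof below uses only the last object presented. Removing that object leaves the same model on one object fewer, so the marginal distribution can be bounded directly by induction.

Section 2 recalls the model and the earlier work, and Section 3 states the recursion and the resulting bounds. The properties are deduced in Section 4 and illustrated in Section 5, and Section 6 compares the two proofs. The recursion and the bounds are proved in two short appendices. No outside result is used.

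## 2 Notation and earlier work

The objects are labelled $1,\ldots,m$, with $m\ge2$, and $\mathcal P_m$ is the set of their orderings. Thus $x=(x_1,\ldots,x_m)$ puts object $x_1$ first, object $x_2$ second, and so on. Fix $\mu\in\mathcal P_m$ and $p\in[0,1]$, and write $\bar\mu=(\mu_m,\ldots,\mu_1)$ and $q=1-p$.

A judge receives the objects one at a time, in a uniformly random order. Each new object enters at the left end of the current list and is compared with its right-hand neighbour. It either stays where it is, which ends its insertion, or passes this neighbour and is compared with the next one, if there is one. Each comparison orders its two objects as $\mu$ does with probability $p$. The errors are independent of one another and of the presentation order. The distribution of the final list is ISR$(\mu,p)$, and the probability of $x$ is denoted by $pr(x;\mu,p)$.

In [2] this distribution is studied through a formula for the probability of $x$ given the presentation order, which involves four counting statistics at each step. Six lemmas describe what happens when the objects are relabelled or the reference rank is changed. To my knowledge, the journal version [3] follows the same route and no different proof has appeared.

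Conditioning on one step of a sort with random input is a classical device in the analysis of algorithms [5]. Alonso *et al.* [1] apply it to the number of inversions left by Quicksort with unreliable comparisons. El Mesaoudi-Paul, Hüllermeier and Busa-Fekete [4] study noisy sorting with pair-dependent error probabilities, giving a closed form for insertion sort and a recursion for Quicksort. Here the recursive viewpoint is applied to the ISR model.

## 3 A recursion on the last object presented

For distinct objects $a$ and $b$, put

$$w(a,b)=\begin{cases}p&\text{if $a$ precedes $b$ in $\mu$,}\\ q&\text{otherwise.}\end{cases}$$

This is the probability that a comparison of $a$ and $b$ puts $a$ to the left of $b$, whichever of the two is being inserted.

A *list* is a sequence $x=(x_1,\ldots,x_n)$ of distinct objects, with $1\le n\le m$. It is *increasing* if its objects occur in the same order as in $\mu$, and *decreasing* if they occur in the same order as in $\bar\mu$. The list obtained by deleting $x_k$ is written $x_{-k}$.

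Let $P(x)$ be the probability that the judge returns $x$ when given only the $n$ objects of $x$, in a uniformly random order. Then $P(x)=1$ if $n=1$, and $P(x)=pr(x;\mu,p)$ if $n=m$. For $n\ge2$,

$$P(x)=\frac1n\sum_{k=1}^{n}P(x_{-k})\;\underbrace{w(x_1,x_k)\cdots w(x_{k-1},x_k)}_{x_k\text{ passes }x_1,\ldots,x_{k-1}}\;\underbrace{w(x_k,x_{k+1})}_{x_k\text{ stops}},\tag{1}$$

where the last factor is omitted for $k=n$. This is proved in Appendix 1.

The $k$-th term of (1) contains $d_k=\min(k,n-1)$ factors $w$, whatever the list $x$. Replacing each of them by a variable $t$ suggests the polynomials

$$f_1(t)=1,\qquad f_n(t)=\frac1n\sum_{k=1}^{n}f_{n-1}(t)\,t^{d_k}\quad(n\ge2).\tag{2}$$

Explicitly,

$$f_m(t)=\prod_{n=2}^{m}\frac{(t+t^2+\cdots+t^{n-1})+t^{n-1}}{n}.\tag{3}$$

Comparing (1) and (2) term by term gives the only lemma needed. It is proved in Appendix 2.

**Lemma 1.** *Let $1/2\le p\le1$. Every list $x$ of length $n$ satisfies*

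$$f_n(q)\le P(x)\le f_n(p).$$

*If $p>1/2$, the upper bound is attained exactly when $x$ is increasing. If $1/2<p<1$, the lower bound is attained exactly when $x$ is decreasing.*

## 4 Properties of the ISR model

This section proves the five statements of [2, Section 4], in their original order. Throughout, $\mu\in\mathcal P_m$ is arbitrary.

### 4.1 Uniformity for $p=1/2$

**Proposition 2.** *Every $x\in\mathcal P_m$ has $pr(x;\mu,1/2)=1/m!$.*

*Proof.* The two bounds of Lemma 1 coincide, so the $m!$ ranks are equally likely. □

### 4.2 Mode and anti-mode

**Proposition 3.** *Let $1/2<p\le1$. Every $x\in\mathcal P_m$ other than $\mu$ satisfies*

$$pr(x;\mu,p)<pr(\mu;\mu,p)=f_m(p).$$

*Proof.* Apply Lemma 1: the only increasing list of length $m$ is $\mu$. □

**Proposition 4.** *Let $1/2<p<1$. Every $x\in\mathcal P_m$ other than $\bar\mu$ satisfies*

$$pr(x;\mu,p)>pr(\bar\mu;\mu,p)=f_m(1-p).$$

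*Proof.* Apply Lemma 1: the only decreasing list of length $m$ is $\bar\mu$. □

The condition $p<1$ is not written in [2, Corollary 3], but it is necessary when $m\ge3$. At $p=1$ we have $f_m(1)=1$, so every rank other than $\mu$ has probability zero. The rank $\bar\mu$ is then still a least likely rank, but it is the only one just when $m=2$.

### 4.3 Symmetry

**Proposition 5.** *For every $p\in[0,1]$, the distributions ISR$(\bar\mu,1-p)$ and ISR$(\mu,p)$ are equal.*

*Proof.* Both parameter pairs give the same function $w$, and $w$ determines $P$ through (1). □

### 4.4 Identifiability

**Proposition 6.** *The map $(\mu,p)\mapsto\mathrm{ISR}(\mu,p)$ is injective on $\mathcal P_m\times(1/2,1]$.*

*Proof.* By Proposition 3, the distribution determines $\mu$ as its unique mode and $f_m(p)$ as its largest probability. Each factor in (3) is positive and strictly increasing for $t>0$, so $f_m(p)$ determines $p$. □

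## 5 Numerical illustration

For lists of length two and three, (1) gives

$$P(a,b)=w(a,b),\qquad P(a,b,c)=\tfrac13\,w(a,b)\,w(b,c)\,\bigl(1+2w(a,c)\bigr).$$

Table 1 shows the resulting distribution. Its first and last rows are the bounds $f_3(p)$ and $f_3(q)$.

Table 1. The ISR distribution for $\mu=(1,2,3)$.

| orderings | probability of each |
|---|---|
| $(1,2,3)$ | $p^2(1+2p)/3$ |
| $(1,3,2)$, $(2,1,3)$ | $pq(1+2p)/3$ |
| $(2,3,1)$, $(3,1,2)$ | $pq(1+2q)/3$ |
| $(3,2,1)$ | $q^2(1+2q)/3$ |

For four objects the mode has probability $f_4(p)=p^3(1+2p)(1+p+2p^2)/12$. The three quiz questions of [2] have estimates $\hat p=0.962$, $0.815$ and $0.754$, which give $f_4(\hat p)\approx0.827$, $0.373$ and $0.259$. The observed modal frequencies are $0.800$, $0.375$ and $0.250$.

## 6 Discussion

Three ingredients are shared with [2]: the probability of a single insertion, the idea of bounding a product by replacing $1-p$ with $p$, and the recovery of $p$ from the probability of the mode.

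The saving comes from the point at which the bound is applied. For a fixed presentation order, different outputs require different numbers of comparisons, so their probabilities cannot be compared factor by factor. This is why [2] counts the comparisons, proves that the counts are invariant under relabelling, and reindexes the sum over presentation orders. In (1) the $k$-th term has the same number of factors for every list, so the difficulty does not arise. The conditional likelihood, the counting statistics and the composition of permutations are no longer needed. One lemma replaces six, and identifiability needs no division into cases.

The argument also gives the exact extreme probabilities, through (3). Moreover, applying (1) to the $2^m-1$ nonempty sublists of $x$ evaluates $pr(x;\mu,p)$ in $O(m^22^m)$ arithmetic operations, whereas the sum over presentation orders has $m!$ terms.

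## Appendix 1

*Proof of Formula (1).* Each object $x_k$ is presented last with probability $1/n$. Given this event, the other objects arrive in a uniformly random order. An insertion does not change the relative order of the objects already placed. The output is therefore $x$ exactly when both of the following occur.

- The first $n-1$ insertions produce $x_{-k}$. This has probability $P(x_{-k})$.
- The object $x_k$ then passes $x_1,\ldots,x_{k-1}$ and, if $k<n$, stops before $x_{k+1}$. By independence, the conditional probability of this is the product of the factors $w$ shown in (1).

Summing over $k$ gives the formula. □

## Appendix 2

*Proof of Lemma 1.* The proof is by induction on $n$. A list of length $1$ is both increasing and decreasing, and all three quantities equal $1$.

Let $n\ge2$, and let $T_k$ be the $k$-th term of the sum in (1). The induction hypothesis and $0\le q\le w\le p$ give

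$$f_{n-1}(q)\,q^{d_k}\le T_k\le f_{n-1}(p)\,p^{d_k}.\tag{4}$$

Averaging over $k$ and using (2) proves both bounds. Each bound is attained exactly when the corresponding side of (4) is an equality for every $k$.

Suppose $p>1/2$. If $x$ is increasing, then so is every $x_{-k}$, and every factor $w$ in (1) equals $p$, so the upper bound is attained. Otherwise $w(x_k,x_{k+1})=q<p$ for some $k<n$. This factor occurs in $T_k$ and $f_{n-1}(p)\,p^{d_k}>0$, so the right-hand inequality in (4) is strict for this $k$.

Suppose $1/2<p<1$. If $x$ is decreasing, then so is every $x_{-k}$, and every factor $w$ in (1) equals $q$, so the lower bound is attained. Otherwise $w(x_k,x_{k+1})=p>q$ for some $k<n$. This factor occurs in $T_k$ and $f_{n-1}(q)\,q^{d_k}>0$, so the left-hand inequality in (4) is strict for this $k$. □
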